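\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\F}{\mathscr F}
\newcommand{\Y}{\mathscr Y}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\tr}{tr}

\title{Distributed order estimation of ARX models without order bounds:\\
necessary and sufficient cooperative excitation rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how a sensor network can estimate the orders and parameters of an autoregressive system with exogenous inputs (ARX) under arbitrary feedback. Gan and Liu proved strong consistency using a penalty sequence that has to be matched to the excitation. Without upper bounds on the orders, they also needed polynomial growth of the signals, an envelope for the noise, and excitation faster than $\log^2t$. We give a distributed algorithm that needs no order bound, growth condition or envelope. If a bound on the noise variance is known, it is strongly consistent under the logarithmic excitation condition used for least squares with known orders. We also determine exactly which requirements on the set of excited regressors make the orders identifiable. Our algorithm succeeds under every such requirement, and under any other no estimator succeeds, even a centralized one with Gaussian noise and persistent excitation. If no variance bound is known, an extra iterated logarithm in the excitation suffices, and we prove that logarithmic excitation alone does not. The main tool is an almost sure bound on the least squares error that holds for all model orders at once.
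\end{abstract}

\section{Introduction}

Before the coefficients of a dynamic model can be fitted, one must decide how many lags it contains. In a control system this decision is made from data generated under feedback. Such data are neither independent nor stationary, and they may carry very little information in some directions.

The classical approach is to minimize a penalized residual \cite{Akaike,Schwarz}. It was extended to feedback systems with known order bounds by Chen and Guo \cite{CG87} and Guo, Chen and Zhang \cite{GCZ}, and to general stochastic regressions by P\"otscher \cite{Pot} and Wei \cite{Wei}. Huang and Guo \cite{HG} removed the order bounds by means of double array martingale estimates, at the price of stronger conditions on the signals; see also \cite{CG91}. For Markov chains, Csisz\'ar and Shields \cite{CS} showed that BIC needs no order bound. A recent result of Mendes \cite{Mendes} allows a growing family of nonlinear regression models. It gives consistency in probability, for bounded regression functions and noise with exponential moments.

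For sensor networks, Xie, Zhang and Guo \cite{XZG} proved that distributed least squares (LS) with known orders $(p_0,q_0)$ is consistent when $\log r_t=o(\lambda_t(p_0,q_0))$. Here $r_t$ is the total signal energy and $\lambda_t(p,q)$ is the smallest eigenvalue of the network's information matrix of order $(p,q)$. This is the cooperative form of the condition of Lai and Wei \cite{LW82}. The work closest to ours is that of Gan and Liu \cite{GL}, who treated unknown orders. Given bounds $p^*,q^*$, their algorithm uses a sequence $a_t$ with
\begin{equation}\label{old1}
\log r_t=o(a_t),\qquad a_t=o\big(\min\{\lambda_t(p_0,q^*),\lambda_t(p^*,q_0)\}\big).
\end{equation}
Without such bounds, they assume that $r_t$ grows polynomially and that the noise is $O(\eta(t))$. They then use a sequence $\bar a_t$ with
\begin{equation}\label{old2}
h_t\log t+[\eta(t)\log\log t]^2=o(\bar a_t),\qquad \bar a_t=o(\lambda_t(m_0,m_0)),
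\end{equation}
where $m_0=\max\{p_0,q_0\}$ and $h_t/\log t\to\infty$. So the excitation must exceed $\log^2t$, and it must be a power of $t$ if the noise has polynomial tails. Later work treats sparse parameters of known dimension \cite{GL23} and regressions with infinitely many parameters \cite{GXLZ,GL26}. It does not select an order from an unbounded family.

In this paper we show that the absence of order bounds costs nothing in the rate of excitation, and we identify what order estimation does require. Our contributions are the following.
\begin{itemize}
\item When the noise variance has a known bound, we construct a distributed estimator whose penalty is computed from the data. It is strongly consistent if $\log r_t=o(\lambda_t(m_0,m_0))$, with no order bound, growth condition or envelope, and the network may be directed and switching (Theorem~\ref{main}). The proof rests on an error bound that is uniform over all orders (Lemma~\ref{uniform}).
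\item We characterize the rules that may replace ``$(m_0,m_0)$ is excited'' (Theorems~\ref{main} and \ref{nec}). For example, either of the two eigenvalue conditions in \eqref{old1} can be dropped. Excitation at the true order alone is not enough for any estimator.
\item When no variance bound is known, a fixed penalty works under finite variance alone if $\log r_t(\log\log r_t)^\tau=o(\lambda_t(m_0,m_0))$ with $\tau>1$ (Theorem~\ref{finvar}). This condition is implied by those of \cite{GL} in \eqref{old2}. The extra factor is not needed for noise of constant variance with a higher moment and subexponential signals (Theorem~\ref{const}), but in general it cannot simply be deleted (Theorem~\ref{imposs}).
\end{itemize}

Section~\ref{s2} describes the network and the model. Sections~\ref{s3} and \ref{s4} treat the cases with and without a known variance bound. Section~\ref{s5} concludes.

\section{Problem Formulation}\label{s2}

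\subsection{Some Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V^2=x^TVx$, and $\N=\{0,1,\dots\}$. An \emph{order} is a pair $\alpha=(p,q)\in\N^2$, and $|\alpha|=p+q$. Orders are compared componentwise, and $\vee,\wedge$ denote the componentwise maximum and minimum. The letters $C,c$ denote positive constants that may change from line to line.

There are $n$ sensors. At time $t$ they communicate through a stochastic matrix $\mathcal A_t$, whose $(i,j)$ entry is positive only if $i$ can hear $j$. For $0\le k<t$, let $a_{ij}(t,k)$ be the entries of $\mathcal A_{t-1}\cdots\mathcal A_k$.

\begin{assumption}\label{Anet}
There are constants $C_0>0$ and $\rho\in(0,1)$ with $|a_{ij}(t,k)-1/n|\le C_0\rho^{t-k}$ for all $i,j$ and $k<t$.
\end{assumption}

We fix an integer $D\ge1$ and $a_*\in(0,1]$ such that $a_{ij}(t,k)\ge a_*$ whenever $t-k\ge D$. Assumption~\ref{Anet} holds for a fixed connected graph with self-loops and symmetric weights, which is the setting of \cite{GL}; there $D$ can be taken as the diameter if $n>1$. It also holds for uniformly jointly connected digraphs with self-loops and doubly stochastic weights whose positive entries are bounded below \cite{NO}.

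We use three known martingale results. Part (a) is from \cite{DS}, and (b) and (c) follow from \cite[Theorems 2.2, 2.10 and 2.18]{HH}.

\begin{lemma}\label{mart}
Let $\{d_k,\F_k\}$ be a martingale difference sequence, $M_t=\sum_{k\le t}d_k$, and $1<s\le2$.
\begin{itemize}
\item[(a)] For $a,x>0$, the probability that $M_t\ge a\sum_{k\le t}\E[d_k^2|\F_{k-1}]+x$ for some $t$ is at most $1/(1+ax)$.
\item[(b)] $\E\sup_t|M_t|^s\le C_s\sum_k\E|d_k|^s$, where $C_s$ depends only on $s$.
\item[(c)] If $\sup_k\E[|d_k|^s|\F_{k-1}]<\infty$ a.s., then $M_t=o(t)$ a.s.
\end{itemize}
\end{lemma}

\subsection{Observation model}

Sensor $i$ observes scalar signals satisfying
\begin{equation}\label{model}
y_{t+1,i}=\sum_{l=1}^{p_0}b_ly_{t+1-l,i}+\sum_{l=1}^{q_0}c_lu_{t+1-l,i}+w_{t+1,i},\qquad t\ge0,
\end{equation}
with $y_{t,i}=u_{t,i}=0$ for $t\le0$. Here $b_{p_0}\ne0$ if $p_0>0$, and $c_{q_0}\ne0$ if $q_0>0$. The true order $\alpha_0=(p_0,q_0)$ lies in a known set $\M\subseteq\N^2$, which may be all of $\N^2$. For $\gamma=(p,q)$ put
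\[
\varphi_{t,i}(\gamma)=[y_{t,i},\dots,y_{t+1-p,i},u_{t,i},\dots,u_{t+1-q,i}]^T .
\]
Let $\theta$ be the true parameter vector. For $\gamma\ge\alpha_0$, let $\theta(\gamma)$ be $\theta$ padded with zeros, so that $y_{t+1,i}=\theta(\gamma)^T\varphi_{t,i}(\gamma)+w_{t+1,i}$. Set $W_t=[w_{t,1},\dots,w_{t,n}]^T$ and
\[
r_t=e+\sum_{j=1}^n\sum_{k<t}(y_{k,j}^2+u_{k,j}^2),\qquad
\lambda_t(\gamma)=\lambda_{\min}\Big(I+\sum_{j=1}^n\sum_{k\le t-D}\varphi_{k,j}(\gamma)\varphi_{k,j}(\gamma)^T\Big).
\]
By convention $\lambda_t(0,0)=\infty$. Note that $\lambda_t(\gamma)$ is nonincreasing in $\gamma$.

\begin{assumption}\label{Anoise}
The signals are adapted to a filtration $\{\F_t\}$, $\{W_t,\F_t\}$ is a martingale difference sequence, and for some $s\in[1,2]$,
\[
\sup_t\E[\|W_{t+1}\|^{2s}|\F_t]<\infty\quad\text{and}\quad r_t\to\infty\qquad\text{a.s.}
\]
\end{assumption}

The requirement $r_t\to\infty$ follows from each excitation condition below unless $\alpha_0=(0,0)$. The noise level is
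\[
\nu=\sup_t\lambda_{\max}\big(\E[W_{t+1}W_{t+1}^T|\F_t]\big).
\]
The noises of different sensors may be correlated. If they are not, $\nu$ is the supremum of their conditional variances.

We use the distributed LS algorithm of \cite{XZG} in information form. The argument $\gamma$ is omitted when it is clear.

\begin{algo}[Distributed LS]\label{alg1}
Start from $V_{0,i}=I$, $\xi_{0,i}=0$, $r_{0,i}=e$, and compute
\begin{align*}
V_{t+1,i}&=\textstyle\sum_j[\mathcal A_t]_{ij}(V_{t,j}+\varphi_{t,j}\varphi_{t,j}^T),&
\xi_{t+1,i}&=\textstyle\sum_j[\mathcal A_t]_{ij}(\xi_{t,j}+\varphi_{t,j}y_{t+1,j}),\\
r_{t+1,i}&=\textstyle\sum_j[\mathcal A_t]_{ij}(r_{t,j}+y_{t,j}^2+u_{t,j}^2),&
\theta_{t+1,i}&=V_{t+1,i}^{-1}\xi_{t+1,i}.
\end{align*}
\end{algo}

Unrolling the recursion gives $V_{t,i}=I+\sum_j\sum_{k<t}a_{ij}(t,k)\varphi_{k,j}\varphi_{k,j}^T$, and similarly for $\xi_{t,i}$ and $r_{t,i}$. In particular,
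\begin{equation}\label{lower}
\lambda_{\min}(V_{t,i}(\gamma))\ge a_*\lambda_t(\gamma),\qquad r_{t,i}\le r_t,\qquad r_{t,i}\to\infty .
\end{equation}
The estimate $\theta_{t,i}(\gamma)$ minimizes
\[
J_{t,i}(\gamma,x)=\|x\|^2+\sum_j\sum_{k<t}a_{ij}(t,k)\big(y_{k+1,j}-x^T\varphi_{k,j}(\gamma)\big)^2 .
\]
Let $\sigma_{t,i}(\gamma)$ be the minimum. Sensor $i$ can compute it by averaging $y_{t+1,j}^2$ in the same way. Since $J_{t,i}(\gamma,x)=\sigma_{t,i}(\gamma)+\|x-\theta_{t,i}(\gamma)\|^2_{V_{t,i}(\gamma)}$, we have for $\alpha\le\gamma$
\begin{equation}\label{gap}
\sigma_{t,i}(\alpha)-\sigma_{t,i}(\gamma)=\min_x\|x-\theta_{t,i}(\gamma)\|^2_{V_{t,i}(\gamma)},
\end{equation}
where $x$ ranges over the vectors of order $\alpha$ padded with zeros. Finally, define
\[
S_{t,i}(\gamma)=\sum_j\sum_{k<t}a_{ij}(t,k)\varphi_{k,j}(\gamma)w_{k+1,j},\qquad Q_{t,i}(\gamma)=S_{t,i}^TV_{t,i}^{-1}S_{t,i}.
\]
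For $\gamma\ge\alpha_0$ we have $V_{t,i}(\theta_{t,i}(\gamma)-\theta(\gamma))=S_{t,i}-\theta(\gamma)$. As $V_{t,i}\ge I$, it follows that
\begin{equation}\label{err}
\Delta_{t,i}(\gamma):=\|\theta_{t,i}(\gamma)-\theta(\gamma)\|^2_{V_{t,i}(\gamma)}\le\big(Q_{t,i}(\gamma)^{1/2}+\|\theta\|\big)^2 .
\end{equation}

\section{Case I: A bound on the noise variance is known}\label{s3}

An excitation condition for order estimation says, for each possible true order, which regressors must be excited. We treat all such conditions together.

\begin{definition}\label{rule}
An order $\gamma$ is \emph{excited} if $\log r_t=o(\lambda_t(\gamma))$ a.s. An \emph{excitation rule} $E$ assigns to each $\alpha\in\M$ a set $E(\alpha)\subseteq\N^2$ that contains $\alpha$ and is closed downwards. The \emph{rivals} of $\alpha$ are the elements of
\[
\R(\alpha)=\{\beta\in\M:\ \alpha\vee\beta\notin E(\beta)\}.
\]
The rule is \emph{separating} if, for every $\alpha\in\M$,
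\begin{itemize}
\item[(S1)] $\alpha\vee\beta\in E(\alpha)$ for all $\beta\in\R(\alpha)$, and
\item[(S2)] $\R(\alpha)$ is finite.
\end{itemize}
\end{definition}

\begin{assumption}[Cooperative excitation under the rule $E$]\label{Aexc}
Every order in $E(\alpha_0)$ is excited.
\end{assumption}

A rival of $\alpha$ is an order which, if it were the true one, would not come with enough excitation to refute $\alpha$. Since $\beta\in E(\beta)$, a rival never satisfies $\beta\ge\alpha$.

\begin{remark}\label{chains}
Let $\gamma_0\le\gamma_1\le\cdots$ be orders such that each $\alpha\in\M$ lies below one of them. Let $k(\alpha)$ be the first such index, and put $E(\alpha)=\{\gamma:\gamma\le\gamma_{k(\alpha)}\}$. Then $\R(\alpha)=\{\beta\in\M:k(\beta)<k(\alpha)\}$, so $E$ is separating. Here are three examples.
\begin{itemize}
\item[(a)] With $\gamma_k=(k,k)$, only $(m_0,m_0)$ must be excited.
\item[(b)] If $q_0\le q^*$ is known, take $\gamma_k=(k,q^*)$. Only $(p_0,q^*)$ must be excited, and no bound on $p_0$ is used. The roles of $p$ and $q$ can be exchanged.
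\item[(c)] With the chain $(0,0),(0,1),(1,1),(1,2),\dots$, the requirement in (a) weakens to $(q_0-1,q_0)$ when $p_0<q_0$.
\end{itemize}
The rule $E(\alpha)=\{\gamma:\gamma\le\alpha\}$ violates (S1) as soon as $\M$ contains two incomparable orders. On $\M=\N^2$, the rule $E(p,q)=\{(p',q'):p'\le p\}$ satisfies (S1) but violates (S2).
\end{remark}

The algorithm uses a penalty $\pi_{t,i}(d)$ with $\pi_{t,i}(0)=0$, and a search range $m_t\to\infty$. The range may grow at any speed.

\begin{algo}\label{alg2}
At time $t$, sensor $i$ proceeds as follows.

\textbf{Step 1.} Compute $\theta_{t,i}(\gamma)$ and $\sigma_{t,i}(\gamma)$ for $|\gamma|\le m_t$ by Algorithm~\ref{alg1}.

\textbf{Step 2} (Testing). Accept $\alpha\in\M$ with $|\alpha|\le m_t$ if
\[
\sigma_{t,i}(\alpha)\le\sigma_{t,i}(\gamma)+\pi_{t,i}(|\gamma|)\quad\text{for all }\gamma\ge\alpha\text{ with }|\gamma|\le m_t .
\]

\textbf{Step 3} (Order estimation). Among the accepted orders that have no accepted rival, let $\hat\alpha_{t,i}$ be one with the smallest $|\alpha|$. If there is none, use a fixed default.

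\textbf{Step 4} (Parameter estimation). Output $\hat\theta_{t,i}=\theta_{t,i}(\hat\alpha_{t,i})$.
\end{algo}

The right side in Step 2 is a local information criterion as in \cite{GL}. Comparing a model with all larger ones is in the spirit of Lepskii's method \cite{Lep}. As in \cite[Section 4]{GL}, enlarging the range requires rerunning Algorithm~\ref{alg1} on stored data.

We begin the analysis with a deterministic lemma.

\begin{lemma}\label{select}
Let $E$ be separating and let Assumption~\ref{Anet} hold. Suppose that on a sample path
\begin{itemize}
\item[(i)] for all large $t$, $\Delta_{t,i}(\gamma)\le\pi_{t,i}(|\gamma|)$ for all $\gamma\ge\alpha_0$;
\item[(ii)] $\pi_{t,i}(|\gamma|)=o(\lambda_t(\gamma))$ for each $\gamma\in E(\alpha_0)$.
\end{itemize}
Then $\hat\alpha_{t,i}=\alpha_0$ for all large $t$.
\end{lemma}

\begin{proof}
Taking $x=\theta(\gamma)$ in \eqref{gap} and using (i), we see that $\alpha_0$ is accepted for all large $t$.

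Next fix $\beta\not\ge\alpha_0$ with $\gamma:=\beta\vee\alpha_0\in E(\alpha_0)$. Vectors of order $\beta$ miss a nonzero coefficient of $\theta$, so they are at distance at least some $\delta>0$ from $\theta(\gamma)$. If $\beta$ is accepted at a large time $t$, then \eqref{gap}, (i) and the triangle inequality give such a vector $x$ with
\begin{equation}\label{refute}
a_*\delta^2\lambda_t(\gamma)\le\|x-\theta(\gamma)\|^2_{V_{t,i}(\gamma)}\le4\pi_{t,i}(|\gamma|).
\end{equation}
By (ii), $\beta$ is rejected for all large $t$.

By (S1) this applies to each rival of $\alpha_0$, and by (S2) there are finitely many of them. So $\alpha_0$ eventually has no accepted rival. It remains to exclude the finitely many $\beta\in\M\setminus\{\alpha_0\}$ with $|\beta|\le|\alpha_0|$. None of them satisfies $\beta\ge\alpha_0$. If $\beta\vee\alpha_0\in E(\alpha_0)$, then $\beta$ is eventually rejected. Otherwise $\alpha_0\in\R(\beta)$, so $\beta$ eventually has an accepted rival.
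\end{proof}

The main work is to verify (i) for all orders at once. We first compare each sensor with a fusion center. Fix $\epsilon\in(0,1/2)$ and an integer $L\ge1$ such that $a_{ij}(t,k)\ge(1-\epsilon)/n$ for $k<t-L$. For an order $\gamma$ with $d=|\gamma|\ge1$, let $\Phi_k=[\varphi_{k,1},\dots,\varphi_{k,n}]$ and
\[
V_t=I+\sum_{k<t}\Phi_k\Phi_k^T,\qquad S_t=\sum_{k<t}\Phi_kW_{k+1},\qquad Q_t=S_t^TV_t^{-1}S_t,
\]
with $V_t=I$ for $t\le0$. Define the $\F_k$-measurable quantities
\[
H_k=\Phi_k^TV_{k+1}^{-1}\Phi_k,\qquad z_k=\Phi_k^TV_{k+1}^{-1}S_k,\qquad g_k=\sum_j\min\{1,\varphi_{k,j}^TV_{k-L}^{-1}\varphi_{k,j}\}.
\]
Finally, put
\[
G_t=d+\sum_{k<t}g_k,\qquad X=\sup_{t\ge0}\sum_{k<t}(2z_k^TW_{k+1}-\|z_k\|^2).
\]

\begin{lemma}\label{compare}
Under Assumption~\ref{Anet}, the following hold on every sample path for $t>L$, with $C$ independent of $\gamma$ and $t$:
\begin{gather}
Q_t\le X+\sum_{k<t}W_{k+1}^TH_kW_{k+1},\qquad \tr H_k\le g_k\le n,\qquad\sum_{k<t}\tr H_k\le d\log r_t,\label{c1}\\
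G_t\le Cd\log r_{t-L},\qquad r_{t-L}\le2nr_{t,i},\label{c2}\\
Q_{t,i}^{1/2}\le\Big(\frac{Q_{t-L}}{n(1-\epsilon)}\Big)^{1/2}+C\max_{k<t}g_k^{1/2}\|W_{k+1}\|.\label{c3}
\end{gather}
\end{lemma}

\begin{proof}
The bounds \eqref{c1} are a block form of the recursion in \cite{LW82}. With $B=\Phi_k\Phi_k^T$,
\[
V_{k+1}(V_k^{-1}-V_{k+1}^{-1})V_{k+1}=B+BV_k^{-1}B\ge B.
\]
Hence $S_k^TV_{k+1}^{-1}S_k\le Q_k-\|z_k\|^2$, and
\[
Q_{k+1}\le Q_k-\|z_k\|^2+2z_k^TW_{k+1}+W_{k+1}^TH_kW_{k+1}.
\]
Summation gives the first bound. The second holds because $V_{k+1}$ dominates both $\varphi_{k,j}\varphi_{k,j}^T$ and $V_{k-L}$. For the third, note that
\[
\det V_k/\det V_{k+1}=\det(I-H_k)\le e^{-\tr H_k}.
\]
Each diagonal entry of $V_t$ is at most $r_t$, so $\log\det V_t\le d\log r_t$.

For $x\ge0$ we have $\min\{1,x\}\le2\log(1+x)$. Also
\[
1+\varphi_{k,j}^TV_{k-L}^{-1}\varphi_{k,j}=\frac{\det(V_{k-L}+\varphi_{k,j}\varphi_{k,j}^T)}{\det V_{k-L}}\le\frac{\det V_{k+1}}{\det V_{k-L}} .
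\]
Use this for $k<t-L$, and use $g_k\le n$ for the last $L$ indices. We get
\[
G_t\le d+nL+2n(L+1)\log\det V_{t-L},
\]
which gives the first part of \eqref{c2}. The choice of $L$ gives the second part, and also $V_{t,i}\ge\frac{1-\epsilon}nV_{t-L}$.

To prove \eqref{c3}, write
\[
S_{t,i}=\frac1nS_{t-L}+\sum_j\sum_{k<t-L}\Big(a_{ij}(t,k)-\frac1n\Big)\varphi_{k,j}w_{k+1,j}+\sum_j\sum_{t-L\le k<t}a_{ij}(t,k)\varphi_{k,j}w_{k+1,j},
\]
and take the norm $\|\cdot\|_{V_{t,i}^{-1}}$. The first term is bounded by the first term in \eqref{c3}. For $k<t-L$,
\[
\varphi_{k,j}^TV_{t,i}^{-1}\varphi_{k,j}\le2n\,\varphi_{k,j}^TV_{t-L}^{-1}\varphi_{k,j}\le2ng_k,
\]
and the coefficients are at most $C_0\rho^{t-k}$ in absolute value. For $t-L\le k<t$ and $a=a_{ij}(t,k)$, we have $V_{t,i}\ge a\varphi_{k,j}\varphi_{k,j}^T$ and $V_{t,i}\ge V_{k-L}/(2n)$. Hence $a^2\varphi_{k,j}^TV_{t,i}^{-1}\varphi_{k,j}\le2ng_k$. This proves \eqref{c3} with $C=n\sqrt{2n}\,(L+C_0/(1-\rho))$.
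\end{proof}

The next lemma replaces the double array estimates of \cite{HG,GL}. Since the models are nested, it suffices to control a geometric grid of orders. On such a grid, polynomial tail bounds are summable.

\begin{lemma}\label{uniform}
Let Assumptions~\ref{Anet} and \ref{Anoise} hold, and put $\ell_{t,i}=\log r_{t,i}$.
\begin{itemize}
\item[(a)] If $s>1$, then $\displaystyle\limsup_{t\to\infty}\ \sup_{\gamma\ne(0,0)}\frac{Q_{t,i}(\gamma)}{|\gamma|\,\ell_{t,i}}\le\frac\nu n$ a.s.
\item[(b)] For every $s\ge1$ and $\tau>1$, $\displaystyle\limsup_{t\to\infty}\ \sup_{\gamma\ne(0,0)}\frac{Q_{t,i}(\gamma)}{|\gamma|^2\,\ell_{t,i}\log^\tau(e\ell_{t,i})}<\infty$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
For an integer $K\ge1$, replace $W_{k+1}$ by $W_{k+1}\mathbf 1\{\E[\|W_{k+1}\|^{2s}|\F_k]\le K\}$ and keep the regressors unchanged. Lemma~\ref{compare} remains valid, and almost every path is unaffected when $K$ is large enough. So we may assume $\E[\|W_{k+1}\|^{2s}|\F_k]\le K$, and hence $\E[\|W_{k+1}\|^2|\F_k]\le K$.

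Let $\Gamma$ be the set of nonzero orders whose coordinates lie in $\{0\}\cup\{\lfloor(1+\epsilon)^l\rfloor:l\ge0\}$. It has $O(\log^2x)$ elements with $|\gamma|\le x$, so
\begin{equation}\label{grid}
\sum_{\gamma\in\Gamma}|\gamma|^{-\delta}<\infty\qquad\text{for every }\delta>0 .
\end{equation}
Every nonzero $\gamma$ lies below some $\gamma'\in\Gamma$ with $|\gamma'|\le(1+\epsilon)|\gamma|$. Moreover $Q_{t,i}(\gamma)=\max_x(2x^TS_{t,i}-x^TV_{t,i}x)$ is nondecreasing in $\gamma$. It therefore suffices to work on $\Gamma$, at the cost of a factor $1+\epsilon$ in (a) and $(1+\epsilon)^2$ in (b).

The conditional variance of $2z_k^TW_{k+1}$ is at most $4K\|z_k\|^2$. Lemma~\ref{mart}(a) gives $\mathbb P(X>x)\le4K/x$. By \eqref{grid} and the Borel--Cantelli lemma,
\begin{equation}\label{Xb}
\sup_{\gamma\in\Gamma}X(\gamma)/|\gamma|^{\mu}<\infty\quad\text{a.s., for every }\mu>0 .
\end{equation}

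(a) Fix $\mu\in(1/s,1)$. Since $g_k\le n$,
\[
\sum_k\big(g_k/G_{k+1}^\mu\big)^s\le n^{s-1}\int_d^\infty x^{-\mu s}\,dx=Cd^{1-\mu s}.
\]
Let $\zeta_{k+1}=W_{k+1}^TH_kW_{k+1}-\E[W_{k+1}^TH_kW_{k+1}|\F_k]$, so that $\E[|\zeta_{k+1}|^s|\F_k]\le2^sKg_k^s$. Put
\[
Y=\sup_t\Big|\sum_{k<t}\frac{\zeta_{k+1}}{G_{k+1}^\mu}\Big|,\qquad Z=\sup_k\frac{g_k\|W_{k+1}\|^2}{G_{k+1}^\mu}.
\]
Recall that $G_{k+1}$ is $\F_k$-measurable. Apply Lemma~\ref{mart}(b) to $Y$, and bound the supremum in $Z^s$ by a sum. This gives $\E(Y^s+Z^s)\le Cd^{1-\mu s}$. By \eqref{grid}, $\sup_{\gamma\in\Gamma}(Y+Z)<\infty$ a.s.

Summation by parts gives $|\sum_{k<t}\zeta_{k+1}|\le2YG_t^\mu$, and $\E[W_{k+1}^TH_kW_{k+1}|\F_k]\le\nu\tr H_k$. By \eqref{c1} and \eqref{Xb}, there is an a.s.\ finite $C'$ such that for all $t$ and all $\gamma\in\Gamma$,
\[
Q_t\le\nu d\log r_t+C'G_t^\mu,\qquad\max_{k<t}g_k\|W_{k+1}\|^2\le C'G_t^\mu .
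\]
Insert these in \eqref{c3} and use \eqref{c2}. With $x=d\log r_{t-L}$ and another a.s.\ finite $C''$,
\[
Q_{t,i}^{1/2}\le\Big(\frac{\nu x}{n(1-\epsilon)}\Big)^{1/2}+C''x^{\mu/2}.
\]
Here $\mu<1$, $x\ge\log r_{t-L}\to\infty$, and $\log r_{t-L}\le\ell_{t,i}+\log2n$. So the upper limit in (a) is at most $\frac{(1+\epsilon)\nu}{(1-\epsilon)n}$. Let $\epsilon\to0$ along a sequence.

(b) Let $\psi(x)=x\log^\tau(ex/d)$ for $x\ge d$, and $U=\sum_kg_k\|W_{k+1}\|^2/\psi(G_{k+1})$. Then
\[
\E U\le K\int_d^\infty\frac{dx}{\psi(x)}=\frac K{\tau-1}.
\]
By \eqref{grid}, $\sup_{\gamma\in\Gamma}U(\gamma)/|\gamma|<\infty$ a.s. Together with \eqref{c2}, this gives, uniformly in $t>L$ and $\gamma\in\Gamma$,
\[
\sum_{k<t}g_k\|W_{k+1}\|^2\le U\psi(G_t)=O\big(d^2\ell_{t,i}\log^\tau(e\ell_{t,i})\big).
\]
Since $W_{k+1}^TH_kW_{k+1}\le g_k\|W_{k+1}\|^2$, the claim follows from \eqref{c1}, \eqref{c3} and \eqref{Xb}.
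\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{main}
Let Assumptions~\ref{Anet} and \ref{Anoise} hold with $s>1$, and let $E$ be separating. Run Algorithm~\ref{alg2} with
\[
\pi_{t,i}(d)=\kappa\,d\log r_{t,i},
\]
where $\kappa$ is any constant with $\kappa>\nu/n$ a.s. Under Assumption~\ref{Aexc}, almost surely, for every sensor $i$,
\begin{equation}\label{concl}
\hat\alpha_{t,i}=(p_0,q_0)\ \text{ for all large }t,\qquad
\|\hat\theta_{t,i}-\theta\|^2=O\Big(\frac{\log r_t}{\lambda_t(p_0,q_0)}\Big)\to0 .
\end{equation}
The same holds with $\pi_{t,i}(d)=d\,a_{t,i}$ for any random sequence such that, almost surely,
\begin{equation}\label{gena}
\liminf_{t\to\infty}\frac{a_{t,i}}{\log r_{t,i}}>\frac\nu n,\qquad a_{t,i}=o(\lambda_t(\gamma))\ \text{ for each }\gamma\in E(\alpha_0).
\end{equation}
\end{theorem}

\begin{proof}
Since $r_{t,i}\le r_t$, the choice $a_{t,i}=\kappa\log r_{t,i}$ satisfies \eqref{gena}. By \eqref{err}, Lemma~\ref{uniform}(a) and $r_{t,i}\to\infty$,
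\begin{equation}\label{Du}
\Delta_{t,i}(\gamma)\le\big(\nu/n+o(1)\big)|\gamma|\log r_{t,i}\qquad\text{uniformly in }\gamma\ge\alpha_0 .
\end{equation}
So \eqref{gena} gives both conditions of Lemma~\ref{select}. The rate follows from \eqref{Du} at $\gamma=\alpha_0$ and from \eqref{lower}.
\end{proof}

\begin{remark}
Under \eqref{old1} with $p^*,q^*\ge1$, the sequence $a_t$ satisfies \eqref{gena} for the rule in Remark~\ref{chains}(b). Thus the conclusions of \cite[Section 3]{GL} are reached with only one of the two order bounds and one of the two eigenvalue conditions. With the rule in Remark~\ref{chains}(a), no bound is needed. The rate in \eqref{concl} is the one proved in \cite{XZG} for known orders.
\end{remark}

We now show that the separating property is necessary. By an \emph{estimator} we mean any sequence $\hat\alpha_t$ of measurable functions of the data of all sensors up to time $t$. It is \emph{consistent} for a system if $\hat\alpha_t=\alpha_0$ for all large $t$, a.s.

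The proof uses two classical facts: a linear feedback can make different plants indistinguishable \cite{SLG}, and excitation passes from the noise to the regressors through polynomial identities \cite{LW86}. Condition (S2) and the diagonal argument are analogous to the finiteness condition for identification in the limit in \cite{Ang}.

\begin{theorem}\label{nec}
Suppose that $E$ is not separating. Then no estimator is consistent for all systems \eqref{model} with $\alpha_0\in\M$, independent $N(0,1)$ noises, and
\begin{equation}\label{PE}
r_t=O(t\log t),\qquad\liminf_{t\to\infty}\lambda_t(\gamma)/t>0\ \text{ for each }\gamma\in E(\alpha_0),\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
All sensors use the same feedback, so we omit the sensor index. Let $z$ be the backward shift.

\emph{Step 1: two plants with the same data.} Let $\alpha,\beta$ be incomparable, with $\alpha\wedge\beta=(\underline p,\underline q)$ and $\alpha\vee\beta=(\bar p,\bar q)$. Consider the feedback law
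\begin{equation}\label{fb}
R(z)u_t=N(z)y_t,\qquad R(z)=1+\tfrac12z^{\bar q-1},\quad N(z)=z^{\bar p-1},
\end{equation}
and the two plants
\[
y_{t+1}=\tfrac18\big(\mathbf 1_{\{\underline p>0\}}y_{t+1-\underline p}+\mathbf 1_{\{\underline q>0\}}u_{t+1-\underline q}+x_t\big)+w_{t+1},\qquad x_t=N(z)y_t\ \text{ or }\ x_t=R(z)u_t .
\]
The first has order $(\bar p,\underline q)$ and does not depend on $\bar q$. The second has order $(\underline p,\bar q)$ and does not depend on $\bar p$. So their orders are $\alpha$ and $\beta$, and the two equations coincide at every time at which \eqref{fb} holds.

Suppose that at each time some law of the form \eqref{fb} is used, and let $Y_t=\max_{k\le t}|y_k|$. By induction $\max_{k\le t}|u_k|\le2Y_t$, so $|y_{t+1}|\le\frac34Y_t+|w_{t+1}|$. Hence $Y_t\le4\max_{k\le t}|w_k|$, and $r_t=O(t\log t)$ a.s.

\emph{Step 2: excitation.} Write either plant as $A(z)y_t=B(z)u_t+w_t$, and put $\chi=AR-BN$. The absolute values of the coefficients of $\chi$ sum to less than $3$. Fix a nonzero order $\gamma=(p,q)\not\ge(\bar p,\bar q)$. A unit vector $x$ corresponds to polynomials $F_1,F_2$ with $\deg F_1<p$, $\deg F_2<q$ and $x^T\varphi_t(\gamma)=F_1(z)y_t+F_2(z)u_t$. Once \eqref{fb} has been in force for a fixed number of steps, we have $\chi y_t=Rw_t$ and $\chi u_t=Nw_t$, and therefore
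\begin{equation}\label{transfer}
\chi(z)\,[x^T\varphi_t(\gamma)]=(F_1R+F_2N)(z)\,w_t .
\end{equation}
The polynomials $R$ and $N$ are coprime. If $F_1R+F_2N=0$, then $F_1,F_2\ne0$, $N$ divides $F_1$ and $R$ divides $F_2$. This forces $\gamma\ge(\bar p,\bar q)$. By compactness, the coefficient vector of $F_1R+F_2N$ therefore has norm at least some $c>0$ for all unit $x$.

Let $\mathbf w_k=[w_k,\dots,w_{k-m}]^T$, with $m$ at least the degree of all these polynomials. By \eqref{transfer} and Young's convolution inequality,
\begin{equation}\label{exc}
9\sum_{k<t}(x^T\varphi_k(\gamma))^2\ge c^2\lambda_{\min}\Big(\sum_{t'\le k<t}\mathbf w_k\mathbf w_k^T\Big)
\end{equation}
whenever \eqref{transfer} holds on $[t',t)$. By the strong law, $t^{-1}\sum_{k<t}\mathbf w_k\mathbf w_k^T\to I$ a.s. So if \eqref{fb} is used from some time on, then $\liminf\lambda_t(\gamma)/t>0$ a.s.\ for every $\gamma\not\ge\alpha\vee\beta$.

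\emph{Step 3: (S1) fails.} Then $\alpha\vee\beta\notin E(\alpha)\cup E(\beta)$ for some $\alpha,\beta\in\M$, which must be incomparable. Both sets are closed downwards, so neither contains an order $\gamma\ge\alpha\vee\beta$. Under \eqref{fb}, both plants satisfy \eqref{PE} and they generate the same data. No estimator is consistent for both.

\emph{Step 4: (S2) fails.} Let $\R(\alpha)$ be infinite, and suppose that $\hat\alpha_t$ is consistent for all systems in the statement. No rival lies above $\alpha$. So we can choose rivals $\beta_1,\beta_2,\dots$ in which one coordinate is constant and smaller than that of $\alpha$, while the other exceeds that of $\alpha$ and tends to infinity. The plant of order $\alpha$ built in Step 1 from $(\alpha,\beta_l)$ is then the same for all $l$. We run this plant with the $l$th feedback law on $[T_l,T_{l+1})$, where $T_1=0$ and the other times are chosen recursively.

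Given $T_1,\dots,T_l$, let $\mathbb P_l$ be the law of the data when the $l$th feedback is kept forever. Let $\mathbb P_l'$ be the law under the same feedback schedule for the plant of order $\beta_l$. The transition kernels of the outputs agree from time $T_l$ on. Before that they have positive densities, and the inputs are the same functions of the outputs. So $\mathbb P_l$ and $\mathbb P_l'$ are equivalent. Since $\alpha\vee\beta_l\notin E(\beta_l)$, Steps 1 and 2 show that \eqref{PE} holds under $\mathbb P_l'$. Hence $\hat\alpha_t\to\beta_l$ a.s.\ under $\mathbb P_l'$, and so also under $\mathbb P_l$.

For stage $l+1$, fix $m$ larger than all degrees and delays that occur in Step 2 for orders with $|\gamma|\le l+1$. Choose $T_{l+1}\ge\max\{3T_l,m\}$ so large that
\begin{gather}
\mathbb P_l(\hat\alpha_{T_{l+1}-1}=\beta_l)\ge1-2^{-l},\label{fool}\\
\mathbb P\Big(\Big\|t^{-1}\sum_{k<t}\mathbf w_k\mathbf w_k^T-I\Big\|\le\tfrac1{10}\ \text{ for all }t\ge T_{l+1}\Big)\ge1-2^{-l}.\label{good}
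\end{gather}
The resulting system agrees with $\mathbb P_l$ before time $T_{l+1}$. By \eqref{fool} and the Borel--Cantelli lemma, $\hat\alpha_t\ne\alpha$ infinitely often, a.s.

It remains to check that this system satisfies \eqref{PE}. Fix any nonzero $\gamma$. For large $l$ we have $\gamma\not\ge\alpha\vee\beta_l$. The constant $c$ of Step 2 is also independent of $l$ for large $l$, because the part of $F_1R+F_2N$ that is shifted by the growing lag no longer overlaps the rest. Almost surely the events in \eqref{good} hold for all large $l$. Then for $3T_l\le t\le T_{l+1}$,
\[
\lambda_{\min}\Big(\sum_{2T_l\le k<t}\mathbf w_k\mathbf w_k^T\Big)\ge0.9t-2.2T_l\ge t/6 .
\]
By \eqref{exc}, $\sum_{k<t}(x^T\varphi_k(\gamma))^2\ge c^2t/54$ for all unit $x$ in this range. By monotonicity, the bound $c^2t/162$ holds for $T_{l+1}\le t\le3T_{l+1}$. So $\liminf\lambda_t(\gamma)/t>0$ for every order $\gamma$, and we have a contradiction.
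\end{proof}

\begin{remark}
The systems in Theorem~\ref{nec} have $\nu=1$ and satisfy Assumption~\ref{Aexc}. So, given a variance bound, Assumption~\ref{Aexc} permits consistent order estimation \emph{if and only if} $E$ is separating. Neither centralizing the data nor requiring persistent excitation enlarges the class of such rules.
\end{remark}

\section{Case II: No bound on the noise variance is known}\label{s4}

We first give a penalty that uses no information about the noise and needs only finite conditional variances.

\begin{theorem}\label{finvar}
Let Assumptions~\ref{Anet} and \ref{Anoise} hold with $s=1$. Let $E$ be separating and $\tau>1$. Run Algorithm~\ref{alg2} with $\pi_{t,i}(d)=d^2\ell_{t,i}\log^\tau(e\ell_{t,i})$, where $\ell_{t,i}=\log r_{t,i}$. If
\begin{equation}\label{exc2}
\log r_t\,(\log\log r_t)^\tau=o(\lambda_t(\gamma))\quad\text{a.s.\ for each }\gamma\in E(\alpha_0),
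\end{equation}
then, almost surely, $\hat\alpha_{t,i}=\alpha_0$ for all large $t$ and $\hat\theta_{t,i}\to\theta$, for every $i$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{uniform}(b) with an exponent in $(1,\tau)$. With \eqref{err}, this gives condition (i) of Lemma~\ref{select}. Condition (ii) follows from \eqref{exc2} and $r_{t,i}\le r_t$. Finally, $\|\theta_{t,i}(\alpha_0)-\theta\|^2\le\pi_{t,i}(|\alpha_0|)/(a_*\lambda_t(\alpha_0))\to0$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Section 4]{GL} give $\log r_t=O(\log t)$ and $\log^2t=o(\lambda_t(m_0,m_0))$. They therefore imply \eqref{exc2} for the rule in Remark~\ref{chains}(a), for every $\tau$. Theorem~\ref{finvar} uses no envelope $\eta(t)$, no growth condition and no sequence $\bar a_t$. For example, it covers polynomially growing signals with heavy-tailed noise of finite variance and $\lambda_t(m_0,m_0)$ of order $\log^{3/2}t$.
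\end{remark}

If the conditional variances are constant, the noise level can be estimated without knowing the order. The iterated logarithm then disappears.

\begin{theorem}\label{const}
Let Assumptions~\ref{Anet}, \ref{Anoise} and \ref{Aexc} hold, with $s>1$ and $E$ separating. Suppose that $\E[w_{t+1,j}^2|\F_t]=\nu_j$ for unknown constants $\nu_j$, and that $\log r_t=o(t)$ a.s. Put
\[
\hat\nu_{t,i}=\frac1t\min_{|\gamma|\le m_t}\big\{\sigma_{t,i}(\gamma)+|\gamma|(t\log r_{t,i})^{1/2}\big\}.
\]
Then \eqref{concl} holds for Algorithm~\ref{alg2} with $\pi_{t,i}(d)=(1+\hat\nu_{t,i})\,d\log r_{t,i}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{mart}(c), $t^{-1}\sum_{k\le t}w_{k,j}^2\to\nu_j$, and so $\max_{k\le t}w_{k,j}^2=o(t)$. By Assumption~\ref{Anet},
\[
\bar J_t:=\|\theta\|^2+\sum_j\sum_{k<t}a_{ij}(t,k)w_{k+1,j}^2=t\bar\nu+o(t),\qquad\bar\nu:=\frac1n\sum_j\nu_j\ge\frac\nu n .
\]
Taking $\gamma=\alpha_0$ gives $t\hat\nu_{t,i}\le\bar J_t+o(t)$. On the other hand, \eqref{Du} gives, for large $t$ and all $\gamma$,
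\[
\sigma_{t,i}(\gamma)\ge\sigma_{t,i}(\gamma\vee\alpha_0)=\bar J_t-\Delta_{t,i}(\gamma\vee\alpha_0)\ge\bar J_t-(\bar\nu+1)(|\gamma|+|\alpha_0|)\log r_{t,i}.
\]
Since $\log r_{t,i}=o(t)$, it follows that $t\hat\nu_{t,i}\ge\bar J_t-o(t)$. So $\hat\nu_{t,i}\to\bar\nu$, and \eqref{gena} holds.
\end{proof}

For general martingale difference noise, LS estimates the parameters under logarithmic excitation without any knowledge of $\nu$. The next theorem shows that the orders cannot be estimated in this way. The construction adapts the inputs to a running estimate, as in the example of \cite{LW82} and the Bayesian lower bounds of \cite{KDLMW}.

\begin{theorem}\label{imposs}
Consider the systems \eqref{model} that satisfy Assumption~\ref{Anoise} with $s=2$ and $r_t=O(t)$ a.s., and for which either
\begin{itemize}
\item[(a)] $\alpha_0=(0,0)$, and the orders $(1,0)$ and $(0,1)$ are excited, or
\item[(b)] $\alpha_0=(1,1)$, and the order $(1,1)$ is excited.
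\end{itemize}
No estimator is consistent for all of them.
\end{theorem}

\begin{proof}
We build one pair of signals and give a copy to every sensor. Let $1=K_1\le K_2\le\cdots$ be integers with $K_l\le l$ and $K_l\le K_{\lceil l/2\rceil}+1$. Let $b,\varepsilon_1,\varepsilon_2,\dots$ be $N(0,1)$, let $\zeta_1,\zeta_2,\dots$ be uniform on $\{0,2\}$, and take all of these independent.

\emph{Step 1: construction.} Let $\Y_t=\sigma(y_1,\dots,y_t)$, and let $\hat b_t$ and $1/v_t$ be the conditional mean and variance of $b$ given $\Y_t$. Put
\[
u_t=-\hat b_ty_t,\qquad f_t=by_t+u_t=(b-\hat b_t)y_t .
\]
Starting from $y_0=0$, generate $y_{t+1}$ as follows.
\begin{itemize}
\item[(i)] If $y_t=0$ and $l-1$ pulses have occurred, use fresh randomness to set $y_{t+1}=\pm(K_lv_t)^{1/2}$, each with probability $\frac12(K_lv_t)^{-2}$, and $y_{t+1}=0$ otherwise. A nonzero value is the $l$th \emph{pulse}.
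\item[(ii)] If $y_t$ is a pulse, set $y_{t+1}=f_t+\varepsilon_{t+1}$.
\item[(iii)] Otherwise set $y_{t+1}=\zeta_{t+1}(f_t+\varepsilon_{t+1})$.
\end{itemize}
Steps of type (i), and steps of type (iii) with $y_{t+1}=0$, carry no information about $b$. Every other step reveals $by_t+\varepsilon_{t+1}$. So the conditional law of $b$ stays Gaussian, with $v_0=1$, and $v_{t+1}=v_t+y_t^2$ at the informative steps. In particular, the step after the $l$th pulse multiplies $v_t$ by $1+K_l\ge2$.

\emph{Step 2: steps of type (iii) are negligible.} Let $t_1<t_2<\cdots$ be the times with $y_t\ne0$. They are finite stopping times. They come in runs, each starting with a pulse, whose lengths are independent and identically distributed with mean $3$. Hence $v_{t_m}\ge2^{m/4}$ for large $m$, a.s. The variables $v_{t_m}^{1/2}(b-\hat b_{t_m})$ and $\varepsilon_{t_m+1}$ are $N(0,1)$, so a.s.\ both are at most $m$ in absolute value for large $m$. In particular $\hat b_t\to b$.

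Let $m$ be large. If $t_m$ is a pulse, then $|f_{t_m}|\le m^{3/2}$, so $|y_{t_m+1}|\le2m^2$. If $t_m$ is of type (iii) and $|y_{t_m}|\le2m^2$, then $|f_{t_m}|\le2m^32^{-m/8}\le1$, and again $|y_{t_m+1}|\le2m^2$. By induction, $|y_{t_m}|\le2m^2$ at all late times of type (iii). Therefore
\begin{equation}\label{negl}
\sup_{t\text{ of type (iii)}}|f_t|<\infty,\qquad\sum_{t\text{ of type (iii)}}y_t^2/v_t<\infty\qquad\text{a.s.}
\end{equation}

\emph{Step 3: two readings of the data.} Given $b$, the variables $w_{t+1}=y_{t+1}-f_t$ are martingale differences. Their conditional fourth moments are $1$, $3$ and at most $C(1+f_t^4)$ in the three cases. By \eqref{negl}, for almost every $b$ we obtain a system $y_{t+1}=by_t+u_t+w_{t+1}$ of order $(1,1)$ with the required moments. Lemma~\ref{mart}(c) gives $\sum_{k\le t}w_k^2=O(t)$. Since $y_{t+1}=(b-\hat b_t)y_t+w_{t+1}$ and $\hat b_t\to b$, also $r_t=O(t)$.

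Without conditioning on $b$, $\{y_t,\Y_t\}$ is itself a martingale difference sequence, and
\[
\E[y_{t+1}^4|\Y_t]\le C(1+y_t^2/v_t)^2 .
\]
The ratio $y_t^2/v_t$ equals $K_l$ at the $l$th pulse. So if $\{K_l\}$ is bounded, \eqref{negl} shows that the data form a system of order $(0,0)$, with noise $y_t$ and the required moments.

\emph{Step 4: excitation.} Let $l=l(t)\to\infty$ be the number of pulses before time $t$. By \eqref{negl} and the boundedness of $\hat b_t$, we have $r_t=O(v_t)$ and
\begin{equation}\label{logr}
\log r_t=O\big(l\log(1+K_l)\big).
\end{equation}
At least $l-D$ pulses occur by time $t-D$. At the $k$th pulse $y^2\ge2^{k-1}$, and $u^2\ge b^2y^2/2$ if $k$ is large. So $\lambda_t(1,0)$ and $\lambda_t(0,1)$ are at least $c2^l$ for large $t$, with a random $c>0$. Thus both orders are excited, and $r_t\to\infty$.

Now suppose $K_l\to\infty$. Let $T_k$ be the time of the $k$th pulse, and put $\eta_k=v_{T_k}^{1/2}(\hat b_{T_{k+1}}-\hat b_{T_k})$. The regressor of order $(1,1)$ is $y_t[1,-\hat b_t]^T$, and $y_{T_{k+1}}^2\ge y_{T_k}^2=K_kv_{T_k}$. For a positive semidefinite $2\times2$ matrix, $\lambda_{\min}\ge\det/\tr$. Hence
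\[
\varphi_{T_k}\varphi_{T_k}^T+\varphi_{T_{k+1}}\varphi_{T_{k+1}}^T\ge\frac{K_k\eta_k^2}{2+2\sup_t\hat b_t^2}\,I .
\]
Write $\eta_k=v_{T_k}^{1/2}(b-\hat b_{T_k})-v_{T_k}^{1/2}(b-\hat b_{T_{k+1}})$. Given $\Y_{T_k}$, the first term is $N(0,1)$, and the second has second moment at most $1/(1+K_k)$. So for large $k$,
\[
\mathbb P(|\eta_k|\ge\tfrac14\,|\,\Y_{T_k})\ge\mathbb P(|N(0,1)|\ge\tfrac12)-\frac{16}{1+K_k}\ge\frac12 .
\]
As $\eta_k$ is $\Y_{T_{k+1}}$-measurable, Lemma~\ref{mart}(c) shows that, for large $l$, at least $l/5$ indices $k\in[l/2,\,l-D-1]$ have $|\eta_k|\ge1/4$. Each pulse belongs to at most two pairs. Therefore $\lambda_t(1,1)\ge c\,l\,(K_l-1)$, and by \eqref{logr} the order $(1,1)$ is excited.

\emph{Step 5: diagonal argument.} Suppose that $\hat\alpha_t$ is consistent for all systems of type (a). We construct $1=l_1<l_2<\cdots$ and set $K_l=j$ for $l_j\le l<l_{j+1}$. Given $l_1,\dots,l_j$, consider the bounded sequence that stays equal to $j$ from $l_j$ on. By Steps 3 and 4 it yields a system of type (a). So there is $N_j\ge j$ such that $\hat\alpha_{N_j}=(0,0)$ with probability at least $1-2^{-j}$. Choose $l_{j+1}>\max\{N_j,2l_j\}$. This keeps the conditions on $\{K_l\}$ and does not change the law of the data up to time $N_j$.

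For the final sequence, the Borel--Cantelli lemma gives $\hat\alpha_{N_j}=(0,0)$ for all large $j$, a.s. By Fubini's theorem, there is a value $b\ne0$ for which this and the conclusions of Steps 2--4 hold almost surely given $b$. That system is of type (b), and $\hat\alpha_t$ is not consistent for it.
\end{proof}

\begin{remark}
Conditions (a) and (b) are the excitation requirements in \eqref{old1} for $p^*=q^*=1$, with $a_t$ removed. So even with known order bounds, logarithmic excitation must be supplemented by further information. The sequence $a_t$ of \cite{GL} is one form of such information. By Theorem~\ref{main}, a single number bounding the variance is enough.
\end{remark}

\section{Conclusion}\label{s5}

We have shown that a sensor network can identify the orders and parameters of an ARX system under feedback at the logarithmic excitation level, with no bound on the orders and no restriction on signal growth. Given a variance bound, the excitation rules that allow this are exactly the separating ones. Without a variance bound, an extra iterated logarithm suffices, and logarithmic excitation alone does not. We have not shown that the constant $\nu/n$, or the factor $(\log\log r_t)^\tau$ under finite variance, is optimal. It also remains to extend the characterization to ARMAX models and to avoid reprocessing old data when the search range grows.

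\end{document}
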